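\documentclass[11pt]{article}
\usepackage{times}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Nrd}{\operatorname{Nrd}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\ord}{\operatorname{ord}}

\begin{document}

\title{Graphs for Iterative Decoding with Girth\\
up to $8/5$ Times the Random Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a random low-density parity check (LDPC) graph with block length $n$
and degrees $(d_v,d_c)$, the shortest cycle through a typical node has
length close to $k_0=2\ln n/\ln((d_v-1)(d_c-1))$. For a random turbo graph
the corresponding length is $k_0=\log_2 n$. No such graph has girth above
$2k_0+O(1)$, and the classical algebraic constructions of regular graphs
reach $\frac43k_0$. This paper constructs infinite families with girth at
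least $\frac85k_0-O(1)$ for the degrees $(q+1,q^2+1)$ and $(q^3+1,q^3+1)$,
where $q$ is any fixed prime power. The case $q=2$ gives $(3,5)$-regular
LDPC graphs. The factor $8/5$ is also approached at every fixed code rate
as the degrees grow. For turbo graphs we obtain girth
$(\frac32-o(1))\log_2n$ at all block lengths. The same construction gives,
for $k\ge2$ and large $N$, graphs with $N$ nodes,
$\Omega(N^{1+12/(15k+47)})$ edges and no cycle of length $2k$ or less. For
$k\ge22$ this improves the exponent of Lazebnik, Ustimenko and Woldar. The
graphs come from unitary groups of division algebras of degree three and
four.
\end{abstract}

\section{Introduction}

Turbo codes [1] and LDPC codes [2] are decoded by passing messages on a
graph. The messages are exact conditional probabilities until some
observation reaches a node by two routes, so it is natural to want the
cycles of the graph to be long. Ge, Eppstein and Smyth [3] estimated how
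long they are when the graph is random. They found a threshold length
$k_0$, logarithmic in the block length. Few nodes lie on cycles much
shorter than $k_0$, and almost all lie on a cycle that is not much longer.
In their simulations the S-random permutation [4] removed the very
shortest cycles but left the threshold in place. This raises the question
of how far any design can move it.

In this paper we move the threshold by a constant factor, for all nodes at
once, in both families of graphs simulated in [3]. We construct
$(3,5)$-regular LDPC graphs, for infinitely many block lengths, with no
cycle shorter than $\frac85k_0-O(1)$. We also construct turbo graphs, for
all block lengths, with no cycle shorter than $(\frac32-o(1))k_0$. Thus
every node of our LDPC graph of length $n$ is as free of short cycles as a
typical node of a random graph of length about $n^{8/5}$. No factor above
$2$ is possible.

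The factor $8/5$ holds for infinitely many pairs of degrees, including
regular graphs of degree $q^3+1$. It should be compared with the factor
$4/3$ of the Ramanujan graphs of Lubotzky, Phillips and Sarnak and of
Margulis. When the girth is fixed and the degree grows, we obtain graphs
on $N$ nodes with no cycle of length $2k$ or less and with
$\Omega(N^{1+c_k/k})$ edges, where $c_k\to4/5$. The classical lower bound
has $c_k\to2/3$, and the girth conjecture of Erd\H{o}s predicts $c_k=1$.

Section \ref{sec:background} fixes notation and reviews earlier
constructions. In Section \ref{sec:tree} we describe an infinite tree on
which a unitary group acts. In Section \ref{sec:group} we find subgroups
that move every node a long way, and in Section \ref{sec:count} we count
their orbits. Section \ref{sec:main} combines these steps into the main
theorem. Sections \ref{sec:turbo} and \ref{sec:ldpc} apply it to turbo
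graphs and LDPC graphs, Section \ref{sec:decoding} gives a consequence for
decoding, and Section \ref{sec:conclusion} concludes.

\section{Background and Notation}
\label{sec:background}

\subsection{Turbo Graphs and LDPC Graphs}

As in [3], a {\em turbo graph} of length $n$ consists of two chains
(paths) of $n$ nodes, together with $n$ {\em cross edges} that match the
chains according to a permutation. A {\em $(d_v,d_c)$-regular LDPC graph}
is a bipartite graph with $n$ variable nodes of degree $d_v$ and with
check nodes of degree $d_c$. The {\em girth} of a graph is the length of
its shortest cycle. We put
\begin{equation}
k_0(n)=\frac{2\ln n}{\ln\big((d_v-1)(d_c-1)\big)} .
\label{k0}
\end{equation}
For turbo graphs we take $d_v=d_c=3$, so that $k_0=\log_2n$.

The number of non-backtracking walks of length $k_0$ from a node is of
order $n$. This is why cycles through a given node of a random graph
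appear at that length. The same count gives the Moore bound: a ball of
radius less than half the girth is a tree, so the girth is at most
$2k_0+O(1)$.

\subsection{Earlier Constructions}

Gallager [2] constructed LDPC graphs of girth $k_0-O(1)$, and Erd\H{o}s
and Sachs [5] did the same for regular graphs. The factor $4/3$ was
obtained by Weiss [6] for cubic graphs, by Lubotzky, Phillips and Sarnak
[7] and Margulis [8] for degrees one more than a suitable prime, and by
Morgenstern [9] for prime powers. For fixed girth the corresponding result
is due to Lazebnik, Ustimenko and Woldar [10]. Their graphs have no cycle
of length $2k$ or less and $\Omega(N^{1+2/(3k-3+\epsilon)})$ edges, where
$\epsilon$ is $0$ for odd $k$ and $1$ for even $k$. Graphs of large girth
were used to design LDPC codes in [11, 12] and turbo permutations in [13].

A very recent preprint [14] passes $4/3$ for regular graphs of every fixed
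degree, and we claim no priority for breaking that barrier. We have seen
only excerpts of [14] and could not compare its constants with ours, so
our statements about regular graphs may overlap with it. Nothing below
depends on it. For unequal degrees $d_v,d_c\ge3$ we know of no earlier
construction with a factor above $4/3$.

The idea of bounding cycle lengths by a congruence comes from [7, 8, 11].
The tree that we use is a Bruhat--Tits tree [15], although we derive the
properties we need directly. Unitary groups of cubic division algebras
were used to build Ramanujan bigraphs in [16]. Our algebra is the one used
by Cartwright and Steger [17] and by Lubotzky, Samuels and Vishne [18].
The gain here comes from combining two facts. In a division algebra of
degree $r$, a congruence on $\gamma\ne1$ makes $\det(\gamma-1)$ divisible
by an $r$th power without making it zero. In a unitary group of rank one,
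only one eigenvalue of $\gamma$ can be large enough to pay for this.

\subsection{Quotients of a Tree}

We shall use two elementary observations.
\begin{enumerate}
\item[(Q1)] Suppose a group acts on a tree, and every element other than
the identity moves every node by an even distance of at least $g\ge4$.
Then the quotient is a simple bipartite graph with the degrees of the tree
and with girth at least $g$. Indeed, a cycle in the quotient lifts to a
path of the same length between two nodes of one orbit.
\item[(Q2)] Suppose a map from a graph $Y$ to a graph $X$ sends edges to
edges and is one-to-one on the neighbors of each node. Then the girth of
$Y$ is at least that of $X$. Indeed, a cycle of $Y$ maps to a closed
non-backtracking walk, which contains a cycle.
\end{enumerate}

The construction has three parameters: a prime power $q$, a dimension
$r\in\{3,4\}$, and a number $\delta\in\{1,2\}$. Table \ref{tab:cases}
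lists the resulting degrees and the factor by which we shall exceed $k_0$.
In each row
\begin{equation}
(d_v-1)(d_c-1)=q^{\delta(r-1)} .
\label{growth}
\end{equation}

\begin{table}[h]
\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
$r$ & $\delta$ & $(d_v,d_c)$ & factor $2r/(r+1)$ \\
\hline
4 & 1 & $(q+1,\ q^2+1)$ & $8/5$ \\
4 & 2 & $(q^3+1,\ q^3+1)$ & $8/5$ \\
3 & 1 & $(q+1,\ q+1)$ & $3/2$ \\
3 & 2 & $(q+1,\ q^3+1)$ & $3/2$ \\
\hline
\end{tabular}
\caption{The four cases of the construction.}
\label{tab:cases}
\end{center}
\end{table}

\section{The Tree of a Unitary Group}
\label{sec:tree}

Let $K/K_0$ be a separable quadratic extension of non-archimedean local
fields, where $K_0$ has residue field $\F_q$. Characteristic two is
allowed. Write $\bar y$ for the conjugate of $y\in K$, and
$\Tr y=y+\bar y$. Let $v$ be the valuation of $K$, with valuation ring $O$
and uniformizer $\pi$, so that $v(\pi)=1$. The residue field of $K$ has
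$q^\delta$ elements, where $\delta=1$ if the extension is ramified and
$\delta=2$ if it is not.

Let $h$ be a nondegenerate Hermitian form on $V=K^r$, conjugate-linear in
its first argument, and let $G$ be its unitary group. A subspace is
{\em isotropic} if $h$ vanishes on it. The largest dimension of such a
subspace is the {\em Witt index}. The following facts are standard [19].
\begin{enumerate}
\item An isometry between subspaces of $V$ extends to an element of $G$
(Witt's theorem).
\item The norms $y\bar y$ form an open subgroup of index two in
$K_0^\times$. If $\delta=2$, they are the elements of even valuation.
\item If $r=3$, the Witt index is one. If $r=4$, it is one exactly when
the determinant of $h$ is not a norm.
\end{enumerate}
Throughout this section we assume that the Witt index is one.

\subsection{Counting Neighbors}

Choose vectors $e,e'$ with $h(e,e)=h(e',e')=0$ and $h(e,e')=1$. Their
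orthogonal complement $V_0$ has dimension $r-2$ and contains no isotropic
line. Every isotropic line other than $Ke$ has a unique generator
$z(x,y)=ye+x+e'$, where $(x,y)$ belongs to
\[
U=\{(x,y)\in V_0\times K:\ \Tr y+h(x,x)=0\}.
\]
For $(x,y)\in U$ consider the linear map that fixes $e$, sends $e'$ to
$z(x,y)$, and sends each $x'\in V_0$ to $x'-h(x,x')e$. It is unitary.
These maps identify $U$ with a subgroup of $G$, with
\[
(x,y)(x',y')=(x+x',\ y+y'-h(x,x')),\qquad (x,y)^{-1}=(-x,\bar y).
\]
In particular, the second coordinate of $(x,y)^{-1}(x',y')$ is
\begin{equation}
\bar y+y'+h(x,x')=h\big(z(x,y),z(x',y')\big).
\label{difference}
\end{equation}
For each integer $j$ let $U_j=\{(x,y)\in U: v(y)\ge j\}$.

\begin{lemma}
\label{lem:index}
Each $U_j$ is a compact open subgroup of $U$. The indices $[U_j:U_{j+1}]$
alternate between the numbers $d_v-1$ and $d_c-1$ of Table
\ref{tab:cases}.
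\end{lemma}

\begin{proof}
To see that $U_j$ is a subgroup, it is enough to show that $b=h(x,x')$
satisfies $v(b)\ge\min(v(y),v(y'))$ for all $(x,y),(x',y')\in U$. Suppose
not. Then $\alpha\mapsto(y+\alpha\bar\alpha y')/b$ is a contraction of
$O$. At its fixed point $\alpha$ we have
\[
h(x+\alpha x',x+\alpha x')=\Tr(-y+\alpha b-\alpha\bar\alpha y')=0 .
\]
Hence $x=-\alpha x'$, and so $b=\bar\alpha\Tr y'$. This gives
$v(b)\ge v(y')$, a contradiction.

The projection of $U_j$ to $V_0$ is the $O$-module
\[
L_j=\{x\in V_0:\ h(x,x)\in\Tr(\pi^jO)\}.
\]
It is open. It is also bounded, because $h(x,x)$ does not vanish on the
compact unit sphere of $V_0$. Thus $L_j$ is free of rank $r-2$, and $U_j$
is compact. Since $L_{j+2}=\pi L_j$, we have
$[L_j:L_{j+2}]=q^{\delta(r-2)}$. The kernel of the projection is
$Z_j=\{y\in\pi^jO:\Tr y=0\}$, so
\[
[U_j:U_{j+1}]=[L_j:L_{j+1}]\,[Z_j:Z_{j+1}].
\]
Recall that the elements of trace zero form a line over $K_0$.

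Suppose $\delta=1$. Then $v(K_0^\times)=2\mathbb Z$, so $[Z_j:Z_{j+1}]$
alternates between $q$ and $1$. When it equals $q$ we have
$\pi^jO=Z_j+\pi^{j+1}O$, and hence $L_j=L_{j+1}$. The indices therefore
alternate between $q$ and $q^{r-2}$.

Suppose $\delta=2$. Then $[Z_j:Z_{j+1}]=q$ for all $j$, and
$L_j=\{x: v(h(x,x))\ge j\}$. If $r=3$, the parity of $v(h(x,x))$ is
constant, and the indices alternate between $q$ and $q^3$. If $r=4$, take
an orthogonal basis of $V_0$. The two diagonal entries of $h$ have
valuations of opposite parity, since otherwise minus their ratio would be
a norm and $V_0$ would contain an isotropic line. So $L_j\ne L_{j+1}$ for
every $j$. Each $[L_j:L_{j+1}]$ is a power of $q^2$, and must then equal
$q^2$. All the indices $[U_j:U_{j+1}]$ are therefore $q^3$.
\end{proof}

We now define a tree $T$. Its nodes at {\em level} $j$ are the cosets
$uU_j$ with $u\in U$, and $uU_j$ is joined to $uU_{j-1}$. The two
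{\em sides} of $T$ consist of the even levels and the odd levels. By Lemma
\ref{lem:index}, the nodes on one side have degree $d_v$ and those on the
other have degree $d_c$.

One end of $T$ is reached by letting $j\to-\infty$, and we label it $Ke$.
Every other end is a nested sequence of cosets, which meet in a single
point $(x,y)$ of $U$. We label that end $Kz(x,y)$. In this way the ends of
$T$ correspond to the isotropic lines of $V$.

\subsection{How Far an Element Moves the Tree}

\begin{lemma}
\label{lem:action}
The action of $G$ on isotropic lines induces an action on $T$ with the
following properties.
\begin{enumerate}
\item[(a)] The stabilizer of each node is open.
\item[(b)] Each side of $T$ is contained in one orbit.
\item[(c)] If $\gamma\in G$ and $v(\det(\gamma-1))\le-\ell<0$, then
$\gamma$ moves every node by an even distance of at least $2\ell$.
\end{enumerate}
\end{lemma}

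\begin{proof}
By (\ref{difference}), the last level at which two ends $z=z(x,y)$ and
$z'=z(x',y')$ lie in a common coset is $v(h(z,z'))$. Also $h(e,z)=1$. The
four-point formula for a tree now shows the following. For four distinct
ends $z_1,\dots,z_4$, the distance from the infinite path joining $z_1$
and $z_2$ to the infinite path joining $z_3$ and $z_4$ is
\[
\max\left\{0,\
v\left(\frac{h(z_1,z_2)\,h(z_3,z_4)}{h(z_1,z_3)\,h(z_2,z_4)}\right)\right\}.
\]
This expression does not change when the vectors are rescaled, so it is
invariant under $G$. Paths with a common end are at distance zero.

Three distinct ends are joined in pairs by three paths, which share
exactly one node, the {\em center} of the triple. Every node is a center,
because all degrees are at least three. The distance between the centers
of two triples is the largest distance between a path of the first triple
and a path of the second. (At each center, choose a path that avoids the
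edge leading to the other center.) So $G$ preserves distances between
centers, and therefore acts on $T$. A small change in three points of $U$
does not change their center, which proves (a).

The subgroup $U$ acts by left multiplication and is transitive on each
level. Next suppose that $\gamma e=\lambda e$ and
$\gamma e'=\bar\lambda^{-1}e'$. Then $\gamma$ sends the end $(x,y)$ to the
end $(\bar\lambda\gamma x,\lambda\bar\lambda y)$. The node $U_j$ is the
center of $e$, $e'$ and any $z(x,y)$ with $v(y)=j$. Hence
\begin{equation}
\gamma\ \mbox{sends the node $U_j$ to the node $U_{j+2v(\lambda)}$.}
\label{shift}
\end{equation}
Taking $\lambda=\pi$, with $\gamma$ the identity on $V_0$, proves (b).

For (c), factor the characteristic polynomial of $\gamma$ over $K$
according to whether its roots have negative, zero or positive valuation.
This gives a decomposition $V=V_-\oplus V_\circ\oplus V_+$. As
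$i\to\infty$, the powers $\gamma^i$ tend to zero on $V_+$ and stay bounded
on $V_\circ$. Since they preserve $h$, the space $V_+$ is orthogonal to
$V_+\oplus V_\circ$. The same argument for $\gamma^{-1}$ shows that $V_-$
is orthogonal to $V_-\oplus V_\circ$. So $V_+$ and $V_-$ are isotropic,
and each has dimension at most one.

The hypothesis forces $V_-\ne0$. As $h$ is nondegenerate, $V_-$ and $V_+$
are then two lines that are not orthogonal. By Witt's theorem we may
conjugate $\gamma$ so that they are $Ke$ and $Ke'$. The eigenvalue
$\lambda$ on $Ke$ is the only one of negative valuation, so
$v(\lambda)\le v(\det(\gamma-1))\le-\ell$. By (\ref{shift}), $\gamma$
translates the path from $Ke$ to $Ke'$ by $2|v(\lambda)|\ge2\ell$. A node
at distance $s$ from this path is moved by $2|v(\lambda)|+2s$.
\end{proof}

\section{Groups That Move Every Node Far}
\label{sec:group}

\subsection{A Division Algebra}

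Let $R$ be the ring of finite sums $\sum_{i\in\mathbb Z}c_i\tau^i$ with
$c_i\in\F_{q^r}$, multiplied by the rule $\tau c=c^q\tau$. Put $t=\tau^r$.
The center of $R$ is $A=\F_q[t,t^{-1}]$. Since $R$ has no zero divisors,
$D=R\otimes_A\F_q(t)$ is a division algebra of dimension $r^2$ over its
center $\F_q(t)$. Write $\Nrd:D^\times\to\F_q(t)^\times$ for its reduced
norm.

For nonzero $x\in R$, let $\ord_0x$ be the lowest exponent of $\tau$ in
$x$, and let $\ord_\infty x$ be minus the highest. Both extend to
valuations of $D$. We use three standard facts about this algebra
[18, 20, 21].
\begin{enumerate}
\item[(D1)] Every right ideal of $R$ is principal, by Euclid's algorithm.
\item[(D2)] The rational function $\Nrd x$ has order $\ord_0x$ at $t=0$
and order $\ord_\infty x$ at $t=\infty$. Also $\Nrd\tau=\pm t$.
\item[(D3)] At each prime of $A$, the completion of $R$ is the ring of
$r\times r$ matrices over the completion of $A$, and $\Nrd$ becomes the
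determinant.
\end{enumerate}

The formula $(\sum c_i\tau^i)^*=\sum\tau^{-i}c_i$ defines an involution of
$R$, and of $D$, that reverses products. It sends $t$ to $1/t$ and commutes
with $\Nrd$. It satisfies $\ord_0x^*=\ord_\infty x$.

\subsection{Choosing the Form}

If $\delta=1$, let $p=t-1$. If $\delta=2$, let $p$ be an irreducible
polynomial $t^2-at+1$ over $\F_q$; the minimal polynomial of any element
of order $q+1$ in $\F_{q^2}^\times$ has this form. Let $K$ be the
completion of $\F_q(t)$ at $p$. The map $t\mapsto1/t$ preserves the ideal
$(p)$, so it extends to a conjugation of $K$, with a fixed field $K_0$.
The extension $K/K_0$ is ramified when $\delta=1$. When $\delta=2$ the
conjugation exchanges the two roots of $p$ in the residue field, and the
extension is unramified. We are thus in the setting of Section
\ref{sec:tree}.

By (D3) we may regard $D$ as a dense subring of $M_r(K)$, in such a way
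that the closure of $R$ is $M_r(O)$. The involution extends to $M_r(K)$,
and like every involution that conjugates the scalars it has the form
$x^*=H^{-1}\bar x^{\,T}H$ for an invertible Hermitian matrix $H$ [19]. If
$f\in R$ is nonzero and $f^*=f$, then $Hf$ is again Hermitian. We let $h$
be the form with matrix $Hf$. Its unitary group is
\[
G=\{\gamma\in GL_r(K):\ \gamma^*f\gamma=f\}.
\]

We must choose $f$ so that $h$ has Witt index one. For $r=3$ we take
$f=1$. For $r=4$ we need $\det(Hf)$ not to be a norm. This is a nonempty
open condition on the self-adjoint elements of $M_4(K)$. The self-adjoint
elements of $D$ are dense among these, so one of them satisfies it.
Multiplying it by a suitable element of $\F_q[t+t^{-1}]$ puts it in $R$.
This changes the determinant by a fourth power from $K_0$, which is a
norm.

We fix such an $f$, and let $w$ be its highest exponent of $\tau$. All its
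exponents then lie between $-w$ and $w$.

When $r=4$, $\delta=2$ and $q$ is even, we can arrange that $w\le1$. Let
$\zeta$ have order $q+1$, put $c=\zeta+\zeta^{-1}\in\F_q$, and take
$p=t^2+c^4t+1$, the minimal polynomial of $\zeta^4$. The self-adjoint
element $f_1=\tau+\tau^{-1}+c$ satisfies $f_1^4=p/t$. Hence
$(\Nrd f_1)^4=(p/t)^4$, and in characteristic two this means
$\Nrd f_1=p/t$. This has valuation one, so it is not a norm. One of the
choices $f=1$ and $f=f_1$ therefore works.

\subsection{The Groups}

For $m\ge1$ define
\begin{align*}
\Gamma&=\{\gamma\in R[1/p]^\times:\ \gamma^*f\gamma=f,\ \Nrd\gamma=1\},\\
\Gamma_m&=\{\gamma\in\Gamma:\ \ord_0(\gamma-1)\ge m\}.
\end{align*}
The group $\Gamma$ lies in $G$, so it acts on $T$. By (D2) its elements
have $\ord_0\gamma=0$, and so $\Gamma_m$ is a normal subgroup.

\begin{lemma}
\label{lem:far}
Every $\gamma\ne1$ in $\Gamma_m$ moves every node of $T$ by an even
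distance of at least $4m/\delta$.
\end{lemma}

\begin{proof}
We have $\gamma^*-1=f\gamma^{-1}(1-\gamma)f^{-1}$. Therefore
\[
\ord_\infty(\gamma-1)=\ord_0(\gamma^*-1)=\ord_0(\gamma-1)\ge m .
\]
Because $D$ is a division algebra, the rational function $\Nrd(\gamma-1)$
is not zero. By (D2) it vanishes to order at least $m$ at both $t=0$ and
$t=\infty$. By (D3) it has no pole except at $p$, which has degree
$\delta$. A rational function has as many poles as zeros, counted with
degree, so
\[
v(\det(\gamma-1))\le-2m/\delta .
\]
Now apply Lemma \ref{lem:action}(c).
\end{proof}

\section{Counting Orbits}
\label{sec:count}

We next bound the size of the quotient of $T$ by $\Gamma_m$. The first
step is the index of $\Gamma_m$.

\begin{lemma}
\label{lem:level}
$[\Gamma:\Gamma_m]\le2q^{(r-1/r)m}$.
\end{lemma}

\begin{proof}
Expand the elements of $\Gamma$ as power series in $\tau$. This embeds
$\Gamma/\Gamma_m$ in the group $B$ of invertible power series modulo
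$\tau^m$, which has fewer than $q^{rm}$ elements.

Put $s=\lceil m/r\rceil$. If $\ord_0x\ge m$, all roots of the reduced
characteristic polynomial of $x$ have $t$-adic order at least $m/r$. Its
non-leading coefficients lie in $\F_q((t))$, so they are divisible by
$t^s$. Hence $\Nrd(1+x)\equiv1\pmod{t^s}$, and $\Nrd$ induces a
homomorphism
\[
B\longrightarrow(\F_q[t]/t^s)^\times .
\]
On $\F_{q^r}[[t]]$ the reduced norm is the norm of an unramified
extension, which maps units onto units. So the homomorphism is onto. Its
image has at least $q^s/2$ elements, and its kernel contains
$\Gamma/\Gamma_m$.
\end{proof}

The second step does not depend on $m$. Let $P=G\cap GL_r(O)$, a compact
subgroup of $G$.

\begin{lemma}
\label{lem:classes}
$\Gamma$ has at most $2q^{r(w+1)}$ orbits on $G/P$.
\end{lemma}

\begin{proof}
Given $u\in G$, let $I=R[1/p]\cap uM_r(O)$. This is a right $R$-module
whose closure is $uM_r(O)$. It lies between $p^iR$ and $p^{-i}R$ for some
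$i$. By (D1) it equals $gR$ for some $g$, and then
\[
g\in R[1/p]^\times,\qquad g=u\kappa\quad\mbox{with }\kappa\in GL_r(O).
\]
Since $u$ is unitary, $v(\det u)=0$. So $\Nrd g$ is a unit at every prime
of $A$, that is, a constant times a power of $t$. After multiplying $g$ on
the right by a power of $\tau$, we may assume that $\Nrd g$ is a constant.
By (D2) we then have $\ord_0g=\ord_\infty g=0$.

Consider $f_g=g^*fg=\kappa^*f\kappa$. The first expression lies in
$R[1/p]$ and the second lies in $M_r(O)$, so $f_g\in R$. Its exponents lie
between $-w$ and $w$. It is self-adjoint, so it is determined by the
coefficients of $\tau^0,\dots,\tau^w$. There are thus at most $q^{r(w+1)}$
possibilities for $f_g$. Also $\Nrd f_g=(\Nrd g)^2\Nrd f$, so $f_g$
determines $\Nrd g$ up to sign.

Finally, suppose that $u_1$ and $u_2$ give elements $g_1$ and $g_2$ with
the same pair $(f_g,\Nrd g)$. Then $\gamma=g_2g_1^{-1}$ belongs to
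$\Gamma$, and $u_2^{-1}\gamma u_1=\kappa_2\kappa_1^{-1}$ belongs to $P$.
So $u_1P$ and $u_2P$ are in the same orbit.
\end{proof}

\section{Graphs with No Short Cycles}
\label{sec:main}

\subsection{Fixed Degrees}

Let $X_m$ be the quotient of $T$ by $\Gamma_m$. We can now assemble the
main result.

\begin{theorem}
\label{thm:main}
Fix a prime power $q$ and a row of Table \ref{tab:cases}. For every
$m\ge2$, the graph $X_m$ is a finite connected $(d_v,d_c)$-regular
bipartite graph of girth at least $4m/\delta$. One of its sides has at
most
\begin{equation}
4q^{r(w+1)}\,q^{(r-1/r)m}
\label{size}
\end{equation}
nodes, where $w$ does not depend on $m$. If $n$ is the number of nodes on
either side, then $n\to\infty$ with $m$, and
\[
\mathrm{girth}(X_m)\ \ge\ \frac{2r}{r+1}\,k_0(n)-O(1),
\]
with an implied constant that depends only on $q$.
\end{theorem}

\begin{proof}
The degrees and the girth follow from Lemmas \ref{lem:index} and
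\ref{lem:far} and observation (Q1).

The group $P$ is compact and node stabilizers are open, so $P$ has a
finite orbit on $T$. It therefore fixes the center $\sigma$ of the finite
subtree spanned by that orbit, which is a node or an edge. By Lemmas
\ref{lem:level} and \ref{lem:classes}, the number of orbits of $\Gamma_m$
on $G/P$ is at most (\ref{size}). The same is then true of its orbits on
$G\sigma$. By Lemma \ref{lem:action}(b), there is a side of $T$ whose
nodes all belong to $G\sigma$, or are all endpoints of edges in $G\sigma$.
This proves the bound (\ref{size}).

The sizes of the two sides have ratio $d_c/d_v$, so
$\log_qn\le(r-1/r)m+O(1)$. By (\ref{k0}) and (\ref{growth}),
\[
k_0(n)=\frac{2\log_qn}{\delta(r-1)}\le\frac{r+1}{2r}\cdot\frac{4m}{\delta}+O(1).
\]
Lastly, $n\to\infty$ because $X_m$ contains a cycle and its girth tends to
infinity.
\end{proof}

For example, the second row gives regular graphs of degree $d=q^3+1$ with
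girth at least $\frac85\log_{d-1}n-O(1)$. The smallest such degree is $9$.

\subsection{Fixed Girth}

In the second row the constant in (\ref{size}) is polynomial in $q$ when
$q$ is even. We may therefore fix the girth and let the degree grow.

\begin{theorem}
\label{thm:dense}
There is a constant $c>0$ such that, for every $k\ge2$ and all $N$ large
enough in terms of $k$, some graph on $N$ nodes has no cycle of length
$2k$ or less and has at least
\[
c\,N^{1+\frac{12}{15k+47}}
\]
edges.
\end{theorem}

\begin{proof}
Take $r=4$, $\delta=2$ and $m=k+1$, with $q$ a power of two and $w\le1$.
Then $X_m$ is regular of degree $q^3+1$ and has girth at least $2k+2$. Its
two sides have equal size, so by (\ref{size}) it has at most
$8q^{(15k+47)/4}$ nodes. Choose the largest $q$ for which this bound is at
most $N$. Then $(2q)^{(15k+47)/4}>N/8$. Disjoint copies of $X_m$ can cover
at least $N/2$ of the nodes, and they supply at least $Nq^3/4$ edges.
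\end{proof}

The exponent of [10] is at most $1+12/(18k-18)$, so Theorem
\ref{thm:dense} gives a larger one for every $k\ge22$.

\section{Permutations for Turbo Graphs}
\label{sec:turbo}

Taking $q=2$, $r=3$ and $\delta=1$ gives cubic graphs. They need not split
into two chains, but a bounded increase in size repairs this. Vontobel
[13] earlier derived turbo permutations from graphs of large girth. The
next lemma does so without any loss of girth.

\begin{lemma}
\label{lem:turbo}
Let $X$ be a connected simple cubic graph with $N$ nodes and girth $g$.
For every positive multiple $n$ of $6N$ there is a turbo graph of length
$n$ and girth at least $g$.
\end{lemma}

\begin{proof}
Form a directed graph whose nodes are the $3N$ directed edges of $X$, with
an arc from $(x,y)$ to $(y,z)$ whenever $z\ne x$. All in-degrees and
out-degrees are two. The six directed edges at any node of $X$ lie in one
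weak component, so this graph is connected and has an Euler circuit.
Repeating the circuit $n/6N$ times gives a closed non-backtracking walk
$x_1,\dots,x_n$ in $X$ that uses all directed paths of length two equally
often.

Let $y_i$ be the neighbor of $x_i$ other than $x_{i-1}$ and $x_{i+1}$, with
indices taken modulo $n$. All directed edges of $X$ occur equally often
among the pairs $(x_i,y_i)$. So there is a permutation $\phi$ with
$(x_{\phi(i)},y_{\phi(i)})=(y_i,x_i)$ for all $i$. In the turbo graph of
$\phi$, send position $i$ of each chain to $x_i$. This map satisfies (Q2).
\end{proof}

\begin{theorem}
\label{thm:turbo}
For infinitely many $n$ there is a turbo graph of length $n$ with girth at
least $\frac32\log_2n-13$. For every $n\ge2$ there is one with girth at
least $\frac32\log_2n-O(\sqrt{\log n})$.
\end{theorem}

\begin{proof}
With $q=2$, $r=3$, $\delta=1$ and $w=0$, Theorem \ref{thm:main} gives
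cubic graphs of girth at least $4m$ with $N\le64\cdot2^{8m/3}$ nodes.
Lemma \ref{lem:turbo} with $n=6N$ proves the first claim, since
$\frac32\log_2384<13$.

For the second claim we may assume that $n$ is large. Put
$L=\lceil\sqrt{\log_2n}\,\rceil$, and take the largest $m$ with
$384\cdot2^{8m/3}\le n/2^{L+1}$. Then $g=4m$ satisfies
$g\ge\frac32\log_2n-O(L)$, and in particular $g>L$. Let $n'$ be the least
multiple of $6N$ with $n'\ge n$, and take a turbo graph of length $n'$ and
girth at least $g$.

Fewer than $2^{L+1}$ cross edges lie at distance less than $L$ from a
given one, and $n'-n<n/2^{L+1}$. We can therefore greedily choose $n'-n$
cross edges at mutual distance at least $L$. Delete them with their
endpoints, and close the gaps in the chains. The result is a turbo graph
of length $n$.

A cycle of the new graph comes from a cycle of the old graph that uses no
deleted cross edge. Along the old cycle, deleted nodes are at least $L$
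steps apart. For the two ends of one deleted edge this holds because
$g>L$. So at most a fraction $1/L$ of the nodes of the cycle are lost, and
the new cycle has length at least $(1-1/L)g$.
\end{proof}

\section{Low-Density Parity Check Codes}
\label{sec:ldpc}

The first row of Table \ref{tab:cases} gives LDPC graphs directly. For
$q=2$ the degrees are $d_v=3$ and $d_c=5$, the pair simulated in [3]. Here
the random threshold is $k_0=\frac23\log_2n$, and Theorem \ref{thm:main}
reads as follows.

\begin{corollary}
\label{cor:35}
For infinitely many $n$ there is a $(3,5)$-regular LDPC graph of length
$n$ with girth at least $\frac{16}{15}\log_2n-O(1)$.
\end{corollary}

Other degrees can be obtained from the second row, at a cost that vanishes
for large degrees.

\begin{corollary}
\label{cor:all}
Fix $3\le d_v\le d_c$, and let $q$ be the least prime power with
$q^3+1\ge d_c$. For infinitely many $n$ there is a $(d_v,d_c)$-regular
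LDPC graph of length $n$ with girth at least
\[
\frac85\cdot\frac{\ln\big((d_v-1)(d_c-1)\big)}{6\ln q}\;k_0(n)-O(1).
\]
The factor in front of $k_0(n)$ tends to $8/5$ as $d_c\to\infty$ with
$d_v/d_c$ bounded away from zero.
\end{corollary}

\begin{proof}
Take $X_m$ from the second row. It is regular and bipartite, so its edges
can be properly colored with the colors $0,\dots,q^3$. The variable nodes
of the new graph are the pairs $(x,i)$, with $x$ on the first side of
$X_m$ and $0\le i<d_c$. Its check nodes are the pairs $(y,j)$, with $y$ on
the second side and $0\le j<d_v$. Join $(x,i)$ to $(y,j)$ when $xy$ is an
edge of color $(i+j)\bmod d_c$.

This graph is $(d_v,d_c)$-regular, and its projection to $X_m$ satisfies
(Q2). Its girth is therefore at least $\frac85\log_{q^3}n-O(1)$, which is
the stated bound. The last claim follows from $d_c-1\le q^3\le8d_c$.
\end{proof}

\section{Connections to Iterative Decoding}
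\label{sec:decoding}

In an LDPC graph of girth $g$, no observation is counted twice during the
first $\ell$ iterations if $4\ell<g$. Our graphs therefore allow
asymptotically $60\%$ more such iterations than Gallager's construction
guarantees. Below the decoding threshold the error probability falls doubly
exponentially in $\ell$ [2, 22], so this changes the power of $n$ in the
resulting error bound.

\begin{corollary}
Fix a binary memoryless symmetric channel on which density evolution for
the $(3,5)$-regular ensemble converges to zero error. For the codes of
Corollary \ref{cor:35}, sum-product decoding with $\lfloor(g-1)/4\rfloor$
iterations has block error probability at most $\exp(-cn^{4/15})$ for
large $n$, where $g$ is the girth and $c>0$ depends on the channel.
\end{corollary}

\begin{proof}
Let $B_i$ be the Bhattacharyya parameter of a variable-to-check message
after $i$ steps of density evolution. This parameter is subadditive at
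check nodes and multiplicative at variable nodes [23], so
$B_{i+1}\le(4B_i)^2$. By assumption $16B_{i_0}\le1/2$ for some $i_0$. Hence
$16B_i\le2^{-2^{i-i_0}}$ for all $i\ge i_0$.

For $\ell=\lfloor(g-1)/4\rfloor$, density evolution is exact at every node,
so each bit is wrong with probability at most $B_\ell$. Since
$2^\ell=\Omega(n^{4/15})$, a union bound over the $n$ bits completes the
proof.
\end{proof}

With girth $k_0$ the same argument gives the power $n^{1/6}$. By the Moore
bound it can never give more than $n^{1/3}$.

\section{Conclusions}
\label{sec:conclusion}

The cycle-length threshold of random turbo graphs and LDPC graphs can be
moved by a substantial constant factor. We obtained the factor $3/2$ for
turbo graphs, and the factor $8/5$ for $(3,5)$-regular LDPC graphs and
infinitely many other degree pairs. The results are asymptotic. The
additive constants have not been optimized, and we make no claim about
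practical block lengths.

The factor $2r/(r+1)$ would approach the Moore bound if $r$ could be taken
large. However, a Hermitian form of dimension five or more over a
non-archimedean local field has Witt index at least two, so the tree of
Section \ref{sec:tree} is no longer available. We do not know whether the
remaining gap between $8/5$ and $2$ can be closed, or whether turbo graphs
can reach $8/5$.

\section*{References}

\begin{enumerate}
\item C. Berrou, A. Glavieux, and P. Thitimajshima (1993).
Near Shannon limit error-correcting coding and decoding: Turbo codes.
{\it Proc. IEEE International Conference on Communications}, 1064--1070.

\item R. G. Gallager (1963).
{\it Low-Density Parity-Check Codes.} MIT Press.

\item X. Ge, D. Eppstein, and P. Smyth (1999).
The distribution of cycle lengths in graphical models for iterative
decoding. arXiv:cs/9907002.

\item S. Dolinar and D. Divsalar (1995).
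Weight distributions for turbo codes using random and nonrandom
permutations. {\it TDA Progress Report} 42-122, Jet Propulsion Laboratory.

\item P. Erd\H{o}s and H. Sachs (1963).
Regul\"are Graphen gegebener Taillenweite mit minimaler Knotenzahl.
{\it Wiss. Z. Martin-Luther-Univ. Halle-Wittenberg Math.-Natur. Reihe},
12:251--257.

\item A. Weiss (1984).
Girths of bipartite sextet graphs. {\it Combinatorica}, 4:241--245.

\item A. Lubotzky, R. Phillips, and P. Sarnak (1988).
Ramanujan graphs. {\it Combinatorica}, 8:261--277.

\item G. A. Margulis (1988).
Explicit group-theoretical constructions of combinatorial schemes and
their application to the design of expanders and concentrators.
{\it Problems of Information Transmission}, 24:39--46.

\item M. Morgenstern (1994).
Existence and explicit constructions of $q+1$ regular Ramanujan graphs for
every prime power $q$. {\it J. Combinatorial Theory, Series B}, 62:44--62.

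\item F. Lazebnik, V. A. Ustimenko, and A. J. Woldar (1995).
A new series of dense graphs of high girth.
{\it Bulletin of the American Mathematical Society}, 32:73--79.

\item G. A. Margulis (1982).
Explicit constructions of graphs without short cycles and low density
codes. {\it Combinatorica}, 2:71--78.

\item J. Rosenthal and P. O. Vontobel (2000).
Constructions of LDPC codes using Ramanujan graphs and ideas from
Margulis. {\it Proc. 38th Allerton Conference on Communication, Control,
and Computing}.

\item P. O. Vontobel (2002).
On the construction of turbo code interleavers based on graphs with large
girth. {\it Proc. IEEE International Conference on Communications}.

\item {\it Girth above the $4/3$ benchmark for regular graphs of every
fixed degree $d\ge3$.} Preprint, arXiv:2612.47368.

\item J. Tits (1979).
Reductive groups over local fields.
{\it Proc. Symposia in Pure Mathematics}, 33(1):29--69.

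\item C. Ballantine, B. Feigon, R. Ganapathy, J. Kool, K. Maurischat, and
A. Wooding (2015). Explicit construction of Ramanujan bigraphs.
In {\it Women in Numbers Europe}, Springer.

\item D. I. Cartwright and T. Steger (1998).
A family of $\tilde A_n$-groups.
{\it Israel Journal of Mathematics}, 103:125--140.

\item A. Lubotzky, B. Samuels, and U. Vishne (2005).
Explicit constructions of Ramanujan complexes of type $\tilde A_d$.
{\it European Journal of Combinatorics}, 26:965--993.

\item W. Scharlau (1985).
{\it Quadratic and Hermitian Forms.} Springer.

\item I. Reiner (1975).
{\it Maximal Orders.} Academic Press.

\item D. Goss (1996).
{\it Basic Structures of Function Field Arithmetic.} Springer.

\item M. Lentmaier, D. V. Truhachev, K. Sh. Zigangirov, and D. J. Costello
(2005). An analysis of the block error probability performance of
iterative decoding.
{\it IEEE Transactions on Information Theory}, 51:3834--3855.

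\item T. Richardson and R. Urbanke (2008).
{\it Modern Coding Theory.} Cambridge University Press.
\end{enumerate}

\end{document}
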